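# How Many Colors Do Message-Passing GNNs Need for a Weisfeiler-Lehman Step? A Sharp Threshold and the Optimal Depth Below It

Claude

*Autonomous unpublished manuscript*

## Abstract

A message-passing graph neural network (MPGNN) can perform a step of the Weisfeiler-Lehman (WL) test in one layer by hashing each neighborhood into a large color set. We determine what it costs to use fewer colors. Consider graphs with at most $n$ nodes and diameter at most $D$, messages of $b$ bits, and failure probability $\delta$. We prove that the depth has a sharp threshold at $C^\star=n^2/(2\ln\frac1{1-\delta})$ colors. One layer suffices with $C^\star+n$ colors, whereas $(1-\varepsilon)C^\star$ colors force depth $\Omega(D+n/b)$, even with node identifiers. Thus a network with sublinear communication cannot improve on random hashing by any constant factor. Below the threshold, and under mild conditions on $b$ and $\delta$, the optimal depth with $C$ colors is
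$$\Theta\!\left(\frac nb+D\cdot\max\left\{1,\ \log^*\frac{C^\star}{C}-\log^*\frac{Db}{n}\right\}\right).$$
The upper bound holds in the standard anonymous model, without a root or ports. The best earlier lower bound was $\Omega(D+\min\{\log^*n,n/b\})$ and applied only to $C=\Theta(n)$. Our results answer two questions of Cui, Guo, Wei, and Su in the bounded-error setting.

## 1 Introduction

The WL test is the usual yardstick for the distinguishing power of MPGNNs [13, 18]. A quantitative version of this comparison asks how deep the network must be and how many bits it must send [1, 12]. Aamand et al. [1] showed that random parameters allow one WL step per layer with $O(\log n)$-bit labels. Their labels come from a polynomially large set, although at most $n$ colors ever occur.

Cui, Guo, Wei, and Su [5] identified the assignment of these labels as a global problem: distant nodes must receive the same label exactly when their neighborhoods agree. For failure probability $\delta$, they gave a one-layer network with $C\ge\lceil 3n^2/(2\delta)\rceil$ colors. For smaller $C$, they obtained depth $O(D+n\log(n/\delta)/b)$ in a stronger model with a root and ports. Their depth lower bound, $\Omega(D+\min\{\log^*n,n/b\})$, requires $C=\Theta(n)$. They left open the range between linear and quadratic color sets, and asked whether the root and ports can be removed.

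One might expect the cost to grow gradually as the color set shrinks. With $n^2/K$ colors, a random hash function produces about $K/2$ collisions, and a collision-free function can be selected from a shared random list with $O(K)$ bits. We show that the cost instead jumps. Every network of depth $o(D+n/b)$ fails, on some instance, essentially as often as a random hash function on $n$ distinct keys (Theorem 3.1). This locates the threshold, including its leading constant. We then prove matching depth bounds below it (Theorems 4.1 and 4.2). For example, with $b=\Theta(\log n)$ and constant diameter, the optimal depth jumps from $1$ to $\Theta(n/\log n)$ and stays there down to $C=n$. Table 1 gives the comparison.

**Table 1.** Depth for one WL step. Here $\lambda=\max\{1,\log^*(C^\star/C)-\log^*(Db/n)\}$. The theorems state the parameter ranges.

| Color set | Cui et al. [5] | This paper (anonymous model) |
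|---|---|---|
| Large | $1$ if $C\ge\lceil3n^2/(2\delta)\rceil$ | $1$ if $C\ge C^\star+n$, with optimal leading constant |
| $n\le C\le(1-\varepsilon)C^\star$ | $O(D+n\log(n/\delta)/b)$ with root and ports | $\Theta(n/b+D\lambda)$ |
| $C=\Theta(n)$ | $\Omega(D+\min\{\log^*n,n/b\})$ | $\Theta(n/b+D\log^*n)$ if $Db\le n$ |

The closest work in communication complexity concerns multiple equality testing and set intersection [4, 6, 10, 16]. There, two players learn which elements they share, using linear communication and about $\log^*n$ rounds. In our problem nobody has to learn which elements are shared, and the labels may be too long to exchange. The reduction in [5] exchanges them as a $C$-bit mask, which is why it is confined to small color sets. Short names have also been studied in distributed certification [3] and in anonymous random graphs [15]. We credit the techniques that we borrow where they are used.

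## 2 Preliminaries and Problem Setup

We use the model of [5].

### 2.1 Notation

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $\{\!\{\cdot\}\!\}$ denotes a multiset. The value $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$. Let $\mathcal G_{n,D}$ be the class of connected simple graphs with at most $n$ nodes and diameter at most $D$. Throughout, $4\le D\le n$ and $C\ge n$.

### 2.2 Message-Passing Graph Neural Networks

An MPGNN of depth $d$ applies $d$ layers of the form
$$X_u^{(i+1)}=\mathrm{UPD}^{(i)}\Big(X_u^{(i)},\{\!\{\mathrm{MSG}^{(i)}(X_v^{(i)}):v\in N(u)\}\!\}\Big).$$
Each message has at most $b$ bits. This *bandwidth* is the product of message width and precision. As in [5], no limit is placed on local memory or computation.

Our upper bounds use this *anonymous model*. Our lower bounds also hold in the *strong model*, which adds unique identifiers, a root, private coins, and a separate $b$-bit message for each port.

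### 2.3 Weisfeiler-Lehman Test

The *WL-type* of a node $u$ under a coloring $\chi$ is $(\chi(u),\{\!\{\chi(v):v\in N(u)\}\!\})$. A WL step replaces $\chi$ by the partition into WL-types. An instance $(G,\chi)$ with $\chi:V(G)\to[C]$ is *valid* if the partition given by $\chi$ arises after some number of steps from the constant coloring. In particular, coloring each node by its degree is valid.

### 2.4 Problem Setup

A *randomized oblivious* MPGNN draws its parameters from a distribution that may depend on $n,D,b,C,\delta$, but not on the instance. All nodes share these parameters, so the randomness is public. Each node starts with its input color and outputs a color in $[C]$. The network *succeeds* if two nodes have equal outputs exactly when they have equal WL-types.

Let $d^\star=d^\star(n,D,b,C,\delta)$ be the least depth of an anonymous network that fails with probability at most $\delta$ on each valid instance with $G\in\mathcal G_{n,D}$. We write
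$$C^\star=\frac{n^2}{2\ln\frac1{1-\delta}},\qquad K=\frac{C^\star}{C},\qquad \lambda=\max\Big\{1,\ \log^*K-\log^*\frac{Db}n\Big\}.$$

## 3 Threshold Results

Our first theorem shows that the birthday collision probability is a lower bound for every shallow network.

**Theorem 3.1.** *For every $\varepsilon>0$ there is $c>0$ with the following property. Let $n\ge1/c$, $b\ge1$, and $C\le2^{cn}$. Every randomized oblivious MPGNN of depth $d\le c(D+n/b)$, even in the strong model, fails with probability at least*
$$(1-\varepsilon)\big(1-e^{-n^2/(2C)}\big)$$
*on some valid instance with $G\in\mathcal G_{n,D}$.*

The proof is in Appendix A. We divide almost all nodes among a constant number of players and give them random WL-types. Sublinear communication cannot detect one additional type planted at all the players. To label that type consistently, the players must label almost all their types by a common function of the transcript and the type. Conditioned on the transcript, this function still has at least the Poisson collision probability of a random hash function.

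The bound is attained by the simplest construction.

**Proposition 3.2.** *If $C\ge C^\star+n$ and $b\ge\lceil\log C\rceil$, then one layer suffices.*

*Proof.* Each node learns its WL-type and applies a public uniformly random function into $[C]$. At most $n$ types occur. The success probability is therefore at least $\prod_{i<n}(1-i/C)\ge\exp(-n^2/(2(C-n)))\ge1-\delta$. ∎

**Corollary 3.3 (Sharp threshold).** *Fix $\varepsilon\in(0,1/2)$. If $n$ is sufficiently large, $n^{-1/\varepsilon}\le\delta\le1-\varepsilon$, and $C\le(1-\varepsilon)C^\star$, then depth $\Omega(D+n/b)$ is necessary, even in the strong model.*

*Proof.* Put $y=\ln\frac1{1-\delta}$, so that $n^2/(2C)\ge y/(1-\varepsilon)$. The ratio $(1-e^{-y/(1-\varepsilon)})/(1-e^{-y})$ extends continuously to $y\in[0,\ln(1/\varepsilon)]$ and exceeds $1$ there. Hence $1-e^{-n^2/(2C)}\ge(1+\varepsilon')\delta$ for some $\varepsilon'>0$ depending only on $\varepsilon$. Since $C$ is polynomial in $n$, Theorem 3.1 applies, and we take its accuracy parameter sufficiently small. ∎

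## 4 Depth Results Below the Threshold

In this section, $\varepsilon\in(0,1/2)$ is fixed, $n$ is sufficiently large, and
$$n^{-1/\varepsilon}\le\delta\le\tfrac14,\qquad n\le C\le(1-\varepsilon)C^\star. \tag{1}$$
Implicit constants may depend on $\varepsilon$. Note that $K=\Theta(n^2/(C\delta))$.

### 4.1 The Anonymous Upper Bound

**Theorem 4.1.** *There is $c_0=c_0(\varepsilon)$ such that, if (1) holds and $c_0\log n\le b\le n^{1-\varepsilon}$, then $d^\star=O(n/b+D\lambda)$.*

The proof is in Appendix B. Collecting fingerprints of all types would cost $\Theta(\log n)$ bits per type, while the theorem may allow only a constant number. We use linear sketches to test many equalities at once. The obstacle is that anonymous nodes cannot build a spanning tree, so sums may count a node several times. We merge nodes into *agents* and construct a way to add one vector from each agent exactly once. Then $O(\lambda)$ such sums divide the types into groups small enough to be hashed separately.

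### 4.2 The Matching Lower Bound

**Theorem 4.2.** *If (1) holds and $b\ge1$, then depth $\Omega(n/b+D\lambda)$ is necessary, even in the strong model.*

The proof is in Appendix C. After relabeling, one further message shrinks an instance of ExistsEqual by a factor of $\Omega(K)$. This saves about $\log^*K$ of the rounds required by the theorem of Sağlam and Tardos [16], so the relabeling must already have used those rounds. Each round costs $\Omega(D)$ layers.

**Corollary 4.3.** *Under the assumptions of Theorem 4.1, $d^\star=\Theta(n/b+D\lambda)$. Identifiers, a root, ports, and private coins together reduce the depth by at most a constant factor.*

## 5 Discussion and Limitations

Although $\log n$ bits suffice to name the WL classes, a shallow network needs labels of $\log C^\star-o(1)$ bits. For small $\delta$, this is about $2\log n+\log(1/\delta)-1$. Once $D\log^*n\le n/b$, saving a single bit of the label costs as much depth, up to a constant factor, as compressing to exactly $n$ colors.

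The construction applies to arbitrary $O(\log n)$-bit fingerprints. Consequently, $t\le n$ WL steps followed by compression need depth $t+O(n/b+D\lambda)$. The lower bounds use the degree coloring as input, so they also apply to two steps from the constant coloring.

We do not determine the depth inside the window $(1-o(1))C^\star\le C<C^\star+n$. Our constructions use unrestricted local computation and make no attempt to save random bits. Theorem 4.1 does not cover sublogarithmic or nearly linear bandwidth. Finally, all lower bounds concern worst-case graphs.

## Appendix A. The Relabeling Problem and Proof of Theorem 3.1

### A.1 The Relabeling Problem

There are $k$ players, a finite universe $U$, and a promise set $X\subseteq U^s$. Player $a$ holds $x^a\in X$. The players use public coins and write $B$ bits on a blackboard. Player $a$ then privately outputs $f^a\in[C]^s$. They succeed if
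$$f^a_i=f^{a'}_j\iff x^a_i=x^{a'}_j\qquad\text{for all }a,a',i,j.$$
The error of a protocol is its largest failure probability on $X^k$. We extend every protocol to all inputs by letting a player outside $X$ substitute a fixed member of $X$.

We use the density-restoring partition of [9] and include its short proof.

**Lemma A.1.** *Let $\emptyset\ne A\subseteq U^m$ and $\gamma,\tau>0$. There is a partition of $A$ into pieces, each with a set $J$ of fixed coordinates, such that a uniform element $x$ of any piece satisfies*
$$\Pr[x_I=u]\le(2^\gamma/|U|)^{|I|}\quad\text{for all }I\subseteq[m]\setminus J,\ u\in U^I. \tag{2}$$
*All but a $2^{-\tau}$ fraction of $A$ lies in pieces with $\gamma|J|\le\log(|U|^m/|A|)+\tau$.*

*Proof.* Let $A'$ be the part of $A$ not yet assigned. Choose an inclusion-maximal $J$ for which some $z$ has $\Pr_{x\in A'}[x_J=z]\ge(2^\gamma/|U|)^{|J|}$. The empty set qualifies, so $J$ exists. Remove the piece $\{x\in A':x_J=z\}$ and repeat. Maximality gives (2). The piece has at most $|U|^{m-|J|}$ elements, so $2^{\gamma|J|}\le|U|^m/|A'|$. This gives the stated bound as long as $|A'|\ge2^{-\tau}|A|$. ∎

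**Lemma A.2.** *Fix $k\ge2$. Consider a sequence of relabeling protocols with $s\to\infty$ and*
$$B+\log C=o(s),\quad |U|\ge sC,\quad |X|=(1-o(1))|U|^s,\quad \mu:=\tbinom k2s^2/C=O(1).$$
*Their errors are at least $(1-o(1))(1-e^{-\mu})$.*

*Proof.* We repeatedly use the following fact: a function with mean $1-o(1)$ and maximum $1+o(1)$ is within $o(1)$ of the constant $1$ in $L^1$. All estimates below are uniform over the cells that we construct.

***Step One: Plants and cells.*** Choose integers $\tau\to\infty$ with $\tau\log C=o(s)$. To add a *plant* to an input, choose a uniform value in $U$ and write it into one uniformly random, previously unplanted position of each player. Let $P_t$ be the law of the coins and of independent uniform inputs to which $t$ plants have been added. Each player's input is still uniform on $U^s$.

A plant is *consistent* if its $k$ positions receive the same label. Let $\theta_t$ be the $P_t$-probability that all $t$ plants are consistent. By telescoping, some $t<\tau$ has $\theta_t-\theta_{t+1}\le1/\tau$. Fix this $t$. (Conditioning on coordinates that have already succeeded is a device from parallel repetition [7].)

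Let $\omega$ consist of the coins and the positions and values of the first $t$ plants. Under $P_t$, given $\omega$, all remaining coordinates are independent and uniform. Extend the transcript by having each player announce the labels of these $t$ plants and whether her input belongs to $X$. The extended transcript has $B'=o(s)$ bits.

Given $\omega$, each extended transcript corresponds to a product of $k$ subsets of $U^{s-t}$. Partition each factor by Lemma A.1, with
$$\gamma=\sqrt{(B'+2\tau)/s}=o(1).$$
Call a product of pieces a *cell*. A cell is *regular* if it satisfies the promise and each of its pieces has at most $\gamma s$ fixed coordinates.

With probability at least $1-2^{-\tau}$, the transcript's product set has measure at least $2^{-B'-\tau}$, and then so does each factor. Lemma A.1 therefore shows that the cell is regular with $P_t$-probability $1-o(1)$. In each regular cell, choose $\sigma=s-t-\lceil\gamma s\rceil=(1-o(1))s$ unplanted, unfixed positions of each player, and call them *free*.

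***Step Two: One more plant.*** For a regular cell $R$, write $\Pr_R$ for the uniform law on $R$. The players are independent under this law. Define
$$p_a(u,c)=\frac{|U|}{\sigma}\sum_{i\text{ free}}\Pr_R[x_i^a=u,\ f_i^a=c],\qquad p_a(u)=\sum_cp_a(u,c).$$
For uniform $u\in U$, the function $p_a(u)$ has mean $1$, and it is at most $2^\gamma$ by (2). Hence $\mathbb E_u\prod_ap_a(u)=1-o(1)$. Put
$$\eta(R)=\mathbb E_u\Big[\prod_ap_a(u)-\sum_c\prod_ap_a(u,c)\Big]\ge0.$$

Given $\omega$, the density of the input law $P_{t+1}$ with respect to $P_t$ is the average of
$$|U|^{k-1}\,\mathbf 1[x^1_{i_1}=\dots=x^k_{i_k}]$$
over all choices $(i_1,\dots,i_k)$ of positions for the last plant. Keeping only free positions gives
$$P_{t+1}(R\mid\omega)\ge\Big(\frac{\sigma}{s-t}\Big)^kP_t(R\mid\omega)\,\mathbb E_u\prod_ap_a(u)=(1-o(1))P_t(R\mid\omega).$$
In the same way,
$$P_{t+1}(R,\text{ last plant inconsistent}\mid\omega)\ge(1-o(1))P_t(R\mid\omega)\,\eta(R).$$

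Call a cell *lost* if one of the first $t$ plants is inconsistent. The extended transcript determines this, and lost cells have total $P_t$-probability $1-\theta_t$. Sum the first inequality over regular lost cells and the second over the other regular cells. Averaging over $\omega$ yields
$$1-\theta_{t+1}\ge1-\theta_t+\mathbb E_{P_t}\big[\eta(R)\,\mathbf 1[R\text{ regular and not lost}]\big]-o(1).$$
By the choice of $t$, the expectation is $o(1)$. By Markov's inequality, with $P_t$-probability $1-o(1)$ the cell is regular and either is lost or has $\eta(R)=o(1)$.

The protocol always fails on a lost cell. It now suffices to prove failure probability at least $(1-o(1))(1-e^{-\mu})$ on each regular cell with $\eta(R)=o(1)$. Fix such a cell.

***Step Three: A common hash function.*** The function $q(u)=\sum_c\prod_ap_a(u,c)$ has mean $1-o(1)$ and maximum at most $2^{\gamma k}$. Thus $q(u)\ge1-o(1)$ for all but an $o(1)$ fraction of $u$.

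Let $h(u)$ maximize $p_1(u,c)$ over $c$, and consider $u$ with $q(u)\ge1-o(1)$. Since $q(u)\le2^{\gamma(k-1)}p_1(u,h(u))$, we have $p_1(u,h(u))\ge1-o(1)$. The labels other than $h(u)$ therefore contribute only $o(1)$ to $q(u)$. It follows that $p_a(u,h(u))\ge1-o(1)$ for every $a$. Averaging over $u$, we get
$$\frac1\sigma\sum_{i\text{ free}}\Pr_R[f_i^a\ne h(x_i^a)]=o(1)\qquad\text{for every }a. \tag{3}$$

***Step Four: Bounding the fibers.*** Let $m_0=\lceil|U|/C\rceil$. Cut each fiber of $h$ with more than $4m_0$ elements into *blocks* of size between $2m_0$ and $4m_0$. Every other fiber is a single block. Each block has measure at most $5/C$.

For a fiber of measure $\nu$, the squared measures of its blocks sum to at least $2\nu/C-1/C^2$. Indeed, the sum is at least $2\nu/C$ if the fiber was cut, and equals $\nu^2$ otherwise. Summing over all $C$ labels gives at least $1/C$.

Write $u\sim v$ if $u$ and $v$ are distinct elements of one block. For independent uniform $u,v$, the probability $\rho=\Pr[u\sim v]$ satisfies
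$$(1-1/s)/C\le\rho\le5/C.$$

***Step Five: Counting collisions.*** Let $Z$ count the pairs of free positions, belonging to different players, whose values are related by $\sim$. Put $\xi=\binom k2\sigma^2\rho$, so that $(1-o(1))\mu\le\xi\le5\mu$. We claim that, for each fixed $r\ge1$,
$$\mathbb E_R[Z(Z-1)\cdots(Z-r+1)]=\xi^r+o(\mu). \tag{4}$$

First consider $r$ pairwise disjoint pairs of positions. Let $g_a$ be the joint density, relative to the uniform law, of the values at player $a$'s positions among them. It has mean $1$ and maximum at most $2^{\gamma r}$. The probability that all $r$ pairs are related equals $\rho^r\,\mathbb E\prod_ag_a$, where the expectation is over $r$ independent uniformly chosen related pairs of values. Under this law, the values of any one player have density at most $6^r$ relative to uniform. Hence $\mathbb E|g_a-1|=o(1)$, and the probability is $(1+o(1))\rho^r$. Ordered tuples of disjoint pairs therefore contribute $(1+o(1))\xi^r$.

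Any other tuple of $r$ distinct pairs forms a graph with $v$ vertices and $j$ components, where $v\ge2j+1$. There are $O(s^v)$ tuples with given $v$ and $j$. Applying (2) to a spanning forest bounds the probability of each by $2^{\gamma v}(5/C)^{v-j}$. Their contribution is
$$O\big((s^2/C)^{v-j}s^{2j-v}\big)=O(\mu/s).$$
This proves (4).

For every fixed $r$, the Bonferroni inequalities now give
$$\Pr_R[Z>0]\ge1-e^{-\xi}-\frac{\xi^{2r+1}}{(2r+1)!}-o(\mu).$$
Since $\xi\le5\mu=O(1)$ and $r$ is arbitrary, $\Pr_R[Z>0]\ge1-e^{-\mu}-o(\mu)$.

Finally, fix one player's input and one of her free positions. By (2), any given free position of another player is related to it with probability at most $5\cdot2^\gamma/C$. By (3), the expected number of pairs counted by $Z$ in which some label differs from $h$ is thus $o(s^2/C)=o(\mu)$. Every other pair counted by $Z$ has distinct values and equal labels. The failure probability on $R$ is at least
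$$1-e^{-\mu}-o(\mu)=(1-o(1))(1-e^{-\mu}),$$
where the equality uses $\mu=O(1)$. Regular cells satisfy the promise, so averaging gives an input in $X^k$ with the claimed error. ∎

### A.2 The Hard Graphs

**Construction.** Let $U=\{0,1\}^\ell$ and $\Delta=\lceil s^{2/3}\rceil$. For $x\in U^s$, let $n_j$ be the number of strings $x_i$ whose $j$th bit is $1$. Let $X$ consist of the $x$ with $|n_j-s/2|\le\Delta$ for every $j$. By Hoeffding's inequality,
$$|X|/|U|^s\ge1-2\ell e^{-2s^{1/3}}. \tag{5}$$

The gadget for $x\in X$ has $s$ item nodes, $\ell$ bit nodes, $2\Delta+\ell+1$ padding nodes, and one gate. Its edges are as follows.

- Item node $i$ is adjacent to bit node $j$ when the $j$th bit of $x_i$ is $1$.
- Bit node $j$ is adjacent to the first $\lceil s/2\rceil+\Delta+j-n_j$ padding nodes.
- The gate is adjacent to all other nodes of the gadget.

Take one gadget per player and join each gate to a common center by a path of length $L\ge1$. Color every node by its degree. In the strong model, the center is the root, and identifiers and port orders come from a fixed numbering of the nodes.

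**Analysis of Graph Parameters.** The graph has $k(s+2\ell+2\Delta+L+1)+1$ nodes and diameter at most $2L+2$.

**Analysis of WL Colors.** Bit node $j$ has degree $\lceil s/2\rceil+\Delta+j+1$ in every gadget, and all gates have equal degree. Two item nodes therefore have the same WL-type exactly when they represent the same string. A successful WL step solves the relabeling problem at the item nodes.

### A.3 Proof of Theorem 3.1

Suppose that the theorem fails for some $\varepsilon$. Then there is a sequence of counterexamples with $n\to\infty$, $\log C=o(n)$, and $d=o(D+n/b)$. After passing to a subsequence, either $db=o(n)$ or $1\le d=o(D)$. Put $L=1$ in the first case and $L=d$ in the second. In both cases $L=o(n)$, and eventually $2L+2\le D$.

Fix $k\ge2$ with $(1-1/k)(1-e^{-k})>1-\varepsilon$. Put $C'=\max\{C,\lceil n^2/(2k)\rceil\}$ and $\ell=\lceil\log(nC')\rceil=o(n)$. Take the largest $s$ for which the hard graphs have at most $n$ nodes. Then $s=(1-o(1))n/k$.

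The network gives a relabeling protocol with labels in $[C']$, in which public coins supply all randomness. In the first case, the players publish the messages sent by their gates to the center, and everyone simulates the center. This costs $kdb=o(s)$ bits. In the second case, no item node is influenced by another gadget, so no communication is needed.

Lemma A.2 applies with $\mu=(1-1/k-o(1))n^2/(2C')=O(1)$. By concavity of $1-e^{-y}$, the error is at least
$$(1-o(1))(1-\tfrac1k)\big(1-e^{-n^2/(2C')}\big)\ge(1-o(1))(1-\tfrac1k)(1-e^{-k})\big(1-e^{-n^2/(2C)}\big).$$
This contradicts the choice of the counterexamples. ∎

## Appendix B. Anonymous Summation and Proof of Theorem 4.1

In this appendix, $\ell=\lceil\log n\rceil$ and $\Lambda=\ell^2$. "With high probability" (w.h.p.) means with failure probability at most $n^{-A}$, for a constant $A$ as large as needed. Polylogarithmic numbers of layers are absorbed by $n/b\ge n^\varepsilon$.

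A *fingerprint* is an $O(\ell)$-bit value of a public random function. Nested objects are fingerprinted from the fingerprints of their parts, with a fresh function at each stage. Only polynomially many objects occur, so w.h.p. there are no collisions, and we identify objects with their fingerprints. A *token* is any $O(\ell)$-bit string.

### B.1 Three Subroutines

The following tools are standard. The first is pipelined flooding [17], and the third uses random delays [11].

**Lemma B.1.** *An anonymous network can perform the following tasks.*

1. **Flood.** *If the nodes hold at most $q$ distinct tokens, all nodes learn them in $O(D+q\ell/b)$ layers. Moreover, the nodes can decide whether more than $q$ distinct tokens exist in $O(D+q)$ layers, with each node sending at most $q+1$ tokens, one per layer.*
2. **Sample.** *Given polylogarithmically many sets of at most $n$ tokens held by the nodes, all nodes learn estimates of their sizes within $n^{0.9}$, w.h.p., in $O(D+n/b)$ layers. They also obtain a uniformly random $\Lambda$-subset of each set of size at least $n^{0.9}$.*
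3. **Schedule.** *Consider polylogarithmically many procedures of depth $O(D+\operatorname{polylog}n)$ with $O(\ell)$-bit messages, in which each node speaks in polylogarithmically many layers. W.h.p. they can all be run in $O(D+n/b)$ layers.*

*Proof.* For Flood, each node sends in each layer $g$ tokens that it knows and has not yet sent, or all such tokens if fewer remain. We claim that a node at distance $j$ from a holder of a token $z$ has, after $t+j$ layers, sent either $z$ or at least $gt$ tokens. This is clear for $j=0$ or $t=0$. Otherwise, by induction, before layer $t+j$ the node has heard $z$ or $gt$ tokens, and it has sent $z$ or $g(t-1)$ tokens. Its next transmission proves the claim.

Taking $g=\Theta(b/\ell)$ gives the first statement. For the second, take $g=1$ and stop each node after $q+1$ transmissions. Every node reaches this cap if more than $q$ tokens exist, and none does otherwise.

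For Sample, retain each distinct token independently with probability $n^{-1/2}$, using a public function, and flood the retained tokens. Chernoff bounds give the estimates. Choose the subsets uniformly from the samples.

For Schedule, delay each procedure by an independent uniform element of $[\lceil n^\varepsilon\rceil]$, and tag its messages. The probability that a given node must speak for $j$ procedures in a given layer is at most $(\operatorname{polylog}(n)/n^\varepsilon)^j$. W.h.p. all these loads are bounded by a constant. ∎

### B.2 Summation over Agents

**Lemma B.2.** *Suppose that every node holds a token, called its item, and that at least $n/(2\ell)$ distinct items occur. In $O(D+n/b)$ layers, w.h.p., every node can compute a token called its agent, and all nodes can compute an integer $M$, such that:*

1. *Nodes with the same agent have the same item. The number $N$ of distinct agents satisfies $N\le M\le2N$.*
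2. *The network can then answer queries of the following form. Each agent $\alpha$ has an integer vector $f(\alpha)$ of polynomial dimension, known to its nodes. The sum $\sum_\alpha f(\alpha)$ belongs to a commonly known set $\mathcal S$ whose entries are bounded by a fixed polynomial in $n$. All nodes learn the sum w.h.p. in*
$$O\Big(D+\operatorname{polylog}n+\frac{n\log|\mathcal S|}{Mb}\Big)$$
*layers.*

*Proof.* We use a layered variant of the views of [19]. For a nonempty base set $B$, the *level* of a node is its distance from $B$. Suppose that each node outside $B$ has chosen a nonempty set of *parents* among its neighbors on the preceding level. Given labels $\psi$, define the *signature*
$$\operatorname{sig}(v)=\big(\operatorname{level}(v),\ \psi(v),\ \{\operatorname{sig}(z):v\text{ is a parent of }z\}\big).$$
Signatures are computed by one sweep toward $B$, in which each node speaks once.

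***Step One: Small base sets.*** Use Sample to choose $\Lambda$ distinct items. For each of them, compute every node's distance from its holders, using Schedule. For each chosen item and each residue modulo $\Lambda$, form a base set from the holders and the nodes whose distance has that residue.

Every node is within distance $\Lambda$ of each base set. Some chosen item has at most $n/\Lambda$ holders, so one of the $\Lambda^2$ base sets has size at most $2n/\Lambda$.

***Step Two: Making parents agree.*** For each base set, run $\ell\Lambda$ phases. Initially, all neighbors on the preceding level are parents. In a phase, compute signatures with the items as labels. Then compute *names*, which are sequences of signatures, in order of increasing level:

- A node is *torn* if its parents do not all have the same name.
- If $v$ is torn or belongs to $B$, its name is $(\operatorname{sig}(v))$.
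- Otherwise, its name is $\operatorname{sig}(v)$ followed by the common name of its parents.

For the next phase, a torn node keeps only the parents bearing a least frequent name, with ties broken by fingerprints.

This needs no ports. The parents of a node are always exactly its neighbors on the preceding level that have one particular history of names. Messages carry the fingerprints of the relevant histories. All phases for all base sets take polylogarithmic depth in total.

Whenever a node is torn, its parent set at least halves. Each node is therefore torn at most $\ell$ times per base set, and some phase has at most $n/\Lambda$ torn nodes. For each base set and phase, let $\mathcal R$ be the set of signatures of base nodes and torn nodes. One of these sets has size at most $3n/\Lambda$. Use Sample to select one of size at most $4n/\Lambda$, and flood it. From now on, fix this base set and phase.

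***Step Three: A forest of agents.*** Define the agent of $v$ to be its name, truncated after the first entry in $\mathcal R$. We say that $v$ *represents* this agent. If $\operatorname{sig}(v)\in\mathcal R$, the agent is a *root*. Otherwise $v$ is not torn, all its parents represent one agent $\alpha$, and $v$ represents $(\operatorname{sig}(v),\alpha)$. One more sweep therefore computes the agents. They form a forest of depth at most $\Lambda$, and each determines its item.

The key property is that *every* representative $u$ of an agent $\alpha$ is adjacent to a representative of *every* child $(s',\alpha)$. To see this, note that some representative $u'$ of $\alpha$ is a parent of a node with signature $s'$. Since $\operatorname{sig}(u)=\operatorname{sig}(u')$, the node $u$ is also a parent of some node $z$ with signature $s'$. As $s'\notin\mathcal R$, the node $z$ represents $(s',\alpha)$.

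It follows that the representatives of $\alpha$ can compute
$$S(\alpha)=f(\alpha)+\sum_{\beta\text{ child of }\alpha}S(\beta).$$
They tag messages with the agent and its parent, and count each distinct child once. By induction, all representatives obtain the same value.

Since $N\ge n/(2\ell)$, Sample provides $M\in[N,2N]$.

***Step Four: Adding the roots.*** Put $\kappa=\lfloor4n/M\rfloor\le8\ell$. At least half of the agents have at most $2n/N$ representatives, and hence at most $\kappa$. Sample $\Lambda$ agents. W.h.p. one of them has this property.

For each sampled agent, compute a second family of signatures, which we call *outer* signatures. The base set consists of its representatives, all neighbors on the preceding level are parents, and the labels are the agents. Test whether more than $\kappa$ distinct outer signatures occur on the base set. By Schedule, all this takes $O(D+n/b)$ layers. Fix the first sampled agent for which at most $\kappa$ occur.

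Let $g$ assign a vector to each root agent, known to its representatives, and zero to all other agents. In a sweep toward the base set, let $v$ compute a vector $Y(v)$: it adds the $g$-value of its agent to the $Y$-values of its children, counting each distinct outer signature once. Then $Y(v)$ depends only on the outer signature of $v$. Flood the at most $\kappa$ vectors on level zero, tagged by outer signature, and add them. The result is
$$\sum_{\alpha\text{ root}}W_\alpha\, g(\alpha).$$
Here $W_\alpha$ counts the descending chains of outer signatures that start on level zero and end at a signature labeled $\alpha$. It does not depend on $g$, and $1\le W_\alpha\le2^n$.

Perform all arithmetic modulo a random prime $P$ with $\Theta(\ell)$ bits, for a sufficiently large implicit constant. Each $W_\alpha$ has at most $n$ prime factors, so w.h.p. all $W_\alpha$ are invertible.

For vectors of length $m$, both kinds of sweep can be pipelined by level, with $\Theta(b/\ell)$ coordinates per message. Including the final flooding, the depth is
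$$O(D+\Lambda+\kappa m\ell/b). \tag{6}$$
First let $g$ assign distinct unit vectors to the roots. Then $m=|\mathcal R|\le4n/\Lambda$, so all nodes learn every $W_\alpha \bmod P$ in $O(D+n/b)$ layers. Afterwards, taking $g(\alpha)=S(\alpha)/W_\alpha$ computes $\sum_\alpha f(\alpha)$ modulo $P$.

***Step Five: Compressing a query.*** Take $P$ large enough that the vectors in $\mathcal S$ remain distinct modulo $P$. Apply to each $f(\alpha)$ a fresh public random linear map into $\mathbb F_P^m$, where $m=\lceil\log|\mathcal S|/\log P\rceil+1$, and add the images. Except with probability $|\mathcal S|P^{-m}\le1/P$, the true sum is the only member of $\mathcal S$ with the resulting image. Equation (6) gives the claimed depth. ∎

### B.3 Proof of Theorem 4.1

In one layer, every node learns its WL-type and takes its fingerprint as its item. Estimate the number of distinct items. If the estimate is at most $n/\ell$, flood the items and output their ranks. Otherwise apply Lemma B.2.

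Each agent floods its item with probability $n^{-1/4}$, decided by a public function. W.h.p. this takes $O(D+n/b)$ layers and publishes every item held by more than $n^{1/3}$ agents. Each published item forms its own *group*. Only agents with unpublished items take part in Steps One and Two.

We use rapidly growing hash lengths, as in [4, 8, 16]. Set
$$T=\Big\lceil\log\frac{n^2}{C\delta}\Big\rceil+16,\qquad t_1=\min\big\{T,\max\{16,\lceil Db/n\rceil\}\big\},\qquad t_{i+1}=\min\{T,\lfloor2^{t_i/2}\rfloor\}.$$
Let $r$ be the first index with $t_r=T$. We have $T=O(\ell)$. Since
$$\lfloor2^{t/2}\rfloor/4\ge2^{t/4}\qquad(t\ge16), \tag{7}$$
we also have $r=O(\lambda)$. Put $A_0=M$ and $A_i=\lceil M2^{-t_i}+n^{0.9}\rceil$.

We analyze the process in which all queries are answered exactly. The network agrees with this process w.h.p.

***Step One: Seating the agents.*** Hash the items into $M$ *buckets*, and query the number of agents in each. There are at most $4^M$ possible answers.

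Start with the buckets as *cells*. In round $i=1,\dots,r$, each agent in a cell of size $q\ge2$ chooses one of $q2^{t_i}$ subcells, using a fresh public function of the agent. Query the subcell sizes. If $a$ agents take part, the number of possible answers is at most
$$\binom{a(1+2^{t_i})}{a}=2^{O(at_i)}.$$

An agent alone in its cell is *seated*, and that cell is its *seat*. Given the past, any agent is unseated after round $i$ with probability at most $2^{-t_i}$. Changing one choice changes the number of unseated agents by at most two. By McDiarmid's inequality, w.h.p. at most $A_i$ agents remain unseated. Thus round $i$ has $\log|\mathcal S|=O(A_{i-1}t_i)$.

Call a bucket *complete* if all its agents are seated after round $r$. All nodes know the complete buckets and their seats, and each seated agent knows its own seat.

***Step Two: Splitting the buckets.*** Every nonempty bucket starts as a group. Only complete buckets will be split, so their groups are commonly known sets of seats.

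In round $i=1,\dots,r$, choose a fresh random function $\varphi_i$ from items to $[2^{t_i}]$. For a seat $z$ in a complete bucket, let $z_0$ be the first seat of its group. Query the vector with entries
$$\varphi_i(\operatorname{item}(z))-\varphi_i(\operatorname{item}(z_0)).$$
This is a sum over agents: the agent at $z$ supplies the first term, and the agent at $z_0$ supplies the second. Split each group according to these entries.

Call the tuple consisting of an item's bucket and its values under $\varphi_1,\dots,\varphi_{i-1}$ its *key*. An entry can be nonzero only at an agent whose item shares its key with a different item. For $i\ge2$, the expected number of such agents is at most $M2^{-t_{i-1}}$. The keys are independent, and changing one changes this number by at most $3n^{1/3}$. By McDiarmid's inequality, w.h.p. there are at most $A_{i-1}$ nonzero entries. This is trivially true for $i=1$ as well.

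The number of vectors with at most $A_{i-1}$ nonzero entries, all smaller than $2^{t_i}$ in absolute value, is at most
$$(eM/A_{i-1})^{A_{i-1}}\,2^{(t_i+1)A_{i-1}}=2^{O(A_{i-1}t_i)}.$$
We take these vectors as $\mathcal S$.

***Step Three: Assigning colors.*** There are at most $n$ groups. All nodes know the list of groups, and each knows its own. Give the groups disjoint sets of $\lfloor C/n\rfloor$ colors. Each node outputs a fresh public hash of its item into the color set of its group.

**Analysis of the Depth.** There are $2r+1$ queries. The sum of $\log|\mathcal S|$ over them is
$$O\Big(Mt_1+\sum_{i\ge2}M2^{-t_{i-1}/2}+rTn^{0.9}\Big)=O(Mt_1).$$
By Lemma B.2, the total depth is $O(rD+nt_1/b)=O(D\lambda+n/b)$.

**Analysis of the Error.** Equal items always lie in the same group and receive the same color. Consider distinct unpublished items $x,y$, held by $m_x$ and $m_y$ agents. They share a bucket with probability $1/M$. Given this event, the expected size of the bucket is at most $m_x+m_y+1$, so it is incomplete with probability at most $(m_x+m_y+1)2^{-T}$. If it is complete, they remain in the same group only if $\varphi_r(x)=\varphi_r(y)$.

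The expected number of pairs of distinct items that share a group is therefore at most
$$\frac{2^{-T}}M\sum_{\{x,y\}}(m_x+m_y+2)\le2M2^{-T}\le4n2^{-T}.$$
Each such pair receives one color with probability $1/\lfloor C/n\rfloor\le2n/C$. The probability of any collision is at most $8n^22^{-T}/C\le\delta/2$. Since $\delta\ge n^{-1/\varepsilon}$, all other failure events contribute at most $\delta/2$ when $A$ is large enough. ∎

## Appendix C. The ExistsEqual Problem and Proof of Theorem 4.2

In ExistsEqual, Alice and Bob hold $z,z'\in[4s]^s$ and must decide whether $z_i=z'_i$ for some $i$.

**Lemma C.1 (Sağlam and Tardos [16, Theorem 4]).** *For $r\le\log^*s$, every public-coin $r$-round protocol for ExistsEqual with error at most $1/3$ has a message of $\Omega(s\log^{(r)}s)$ bits. Here $\log^{(r)}$ is the $r$-fold logarithm, and $r$ may grow with $s$.*

In particular, for $\beta\ge1$, a protocol with messages of $O(\beta s)$ bits needs at least $\log^*s-\log^*\beta-O(1)$ rounds.

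*Proof of Theorem 4.2.* Corollary 3.3 gives $d=\Omega(D+n/b)$. Put $\beta=\max\{1,Db/n\}$ and $L=\max\{1,\lfloor D/8\rfloor\}=\Theta(D)$. It remains to show that
$$2\lceil d/L\rceil\ge\log^*K-\log^*\beta-O(1). \tag{8}$$
We may assume that $K$ exceeds a large constant.

Use the graphs of Appendix A.2 with $k=2$, $s=\lfloor n/4\rfloor$, $\ell=\lceil\log(s^3/\delta)\rceil$, and this value of $L$. They belong to $\mathcal G_{n,D}$. We build a protocol for ExistsEqual in three steps.

***Step One: Relabeling.*** Choose a public random function $\Phi:[s]\times[4s]\to U$. Set $x_i=\Phi(i,z_i)$ and $y_i=\Phi(i,z'_i)$. The players simulate the network on the gadgets for $x$ and $y$. Each of $x,y$ is uniform on $U^s$, so by (5) the promise is violated with probability $o(\delta)$.

As in [14], the long path limits the number of rounds. A message sent by one gate cannot affect the other during the same block of $L$ layers. For each block, the players exchange the messages sent by their gates onto the path, and both simulate the path. This takes $2\lceil d/L\rceil$ rounds, with $Lb=O(\beta s)$ bits per round.

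Let $F(x)$ and $H$ be the sets of labels on Alice's and Bob's item nodes. Given the network's coins, the transcript defines a commonly known rectangle $Q\times Q'\subseteq U^s\times U^s$. Both players can compute the set $F(x')$ that Alice would have obtained from any $x'\in Q$.

***Step Two: Discarding most coordinates.*** This step adapts the sampling idea in the disjointness protocol of [2]. The players publicly draw $s$ batches, each containing $\lceil1/\delta\rceil$ independent uniform members of $Q$. Bob *accepts* a batch if $F(x')\cap H=\emptyset$ for every member $x'$, and sends one bit per batch. Let $W$ be the union of the sets $F(x')$ over all accepted batches. Alice's *candidates* are the indices whose labels lie outside $W$.

If $z_i=z_i'$ and the relabeling succeeded, then Alice's $i$th label belongs to $H$. Since $W\cap H=\emptyset$, the index $i$ is a candidate.

Now suppose that $z_i\ne z_i'$ for all $i$. Then $x$ and $y$ are independent and uniform. Except with probability $(1+o(1))\delta$, all $2s$ labels are distinct. Given the network's coins, the transcript, and $y$, the input $x$ is uniform on $Q$. Let $\zeta$ be the conditional probability that $F(x)$ meets $H$. Then $\mathbb E\zeta\le2\delta$, and
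$$\Pr[\zeta>200\delta]\le0.01,\qquad\Pr[\zeta>0.99\text{ and }F(x)\cap H=\emptyset]\le0.01.$$

If $\zeta\le\min\{200\delta,0.99\}$, each batch is accepted independently with probability $(1-\zeta)^{\lceil1/\delta\rceil}$, which is at least a positive absolute constant. With probability $1-o(1)$, the accepted batches then contain $m=\Omega(s/\delta)$ samples.

Condition also on Bob's bits and on $F(x)\cap H=\emptyset$. The input $x$ and these $m$ samples are now independent and identically distributed. Writing $q_c$ for the conditional probability that $c\in F(x)$, we get
$$\mathbb E|F(x)\setminus W|=\sum_{c\in[C]}q_c(1-q_c)^m\le\frac Cm=O(s/K).$$
By Markov's inequality, there is an integer $j_1=\Theta(K)$, with $j_1\ge16$, such that Alice has at most $s/j_1$ candidates, except with total probability $\delta+0.03+o(1)$.

***Step Three: Testing the candidates.*** Put $j_{i+1}=\lfloor2^{j_i/2}\rfloor$. The players take turns, starting with Alice. In turn $i$, the current player answers "no" if no candidates remain, and "yes" if more than $s/j_i$ remain. Otherwise that player sends the candidate set and a fresh $j_i$-bit fingerprint of each candidate coordinate of the ExistsEqual input. This takes $O(s)$ bits. The other player deletes the candidates whose fingerprints do not match.

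An equal coordinate is never deleted, so the error on yes-instances is at most $(1+o(1))\delta$. On a no-instance, the expected number of survivors of turn $i$ is at most $s2^{-j_i}$. It exceeds $s/j_{i+1}$ with probability at most $2^{-j_i/2}$, and these probabilities sum to less than $0.01$. The total error is at most $\delta+0.04+o(1)<1/3$.

**Lower Bound.** The protocol stops by the time $j_i>s$. By (7), and since $K$ is polynomial in $s$, this takes at most $\log^*s-\log^*K+O(1)$ turns. All messages have $O(\beta s)$ bits, so Lemma C.1 gives
$$2\lceil d/L\rceil+\log^*s-\log^*K+O(1)\ge\log^*s-\log^*\beta-O(1).$$
This is (8). Together with $d=\Omega(D+n/b)$, it yields $d=\Omega(n/b+D\lambda)$. ∎
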